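# WHEN A LEARNING ALGORITHM HAS A NONRANDOM LIMIT

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Breiman and Wurtele [3] studied an error-correcting rule for learning two categories that are separated with a positive margin. They showed that, under random sampling, it converges with probability one to a separating hyperplane. There are many such hyperplanes, and their theorem does not say which one is reached. We ask when the answer is independent of the sample. The question also bears on their proposal to accelerate learning by stratified sampling, since a new sampling plan may change what is learned.

We keep their assumptions and let each correction be a fixed multiple $\lambda\in(0,2]$ of the shortest one. Normalize the attribute vectors, reverse those of the second category, and let $A$ be the support of the resulting distribution. In dimension at least three, we show that no initial vector leads to a random hyperplane if and only if the following holds.

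- For $\lambda\le1$, no two vectors of $A$ make an acute angle.
- For $1<\lambda<2$, the inner product of any two distinct vectors of $A$ is either $-\rho\cos(\pi/n)$, for an integer $n\ge2$, or at most $-\rho$. Here $\rho=2\sqrt{\lambda-1}/\lambda$.
- For $\lambda=2$, the set $A$ consists of positive roots of a finite reflection group and contains the simple roots.

In these cases the limiting vector itself is nonrandom, and we give a formula for it. For $1<\lambda<2$ the formula involves the Hecke algebra of a possibly infinite Coxeter group. We also solve the corresponding problem for initial vectors that are already close to separating.

The rule is a randomized form of the relaxation method of Agmon [1] and Motzkin and Schoenberg [12]. Later studies such as [9] and [11] treat its convergence and speed. The work closest to our question is combinatorial. Suppose that $\lambda>1$ and that $A$ is finite, with no acute angles. Then the inner products of the estimate with the vectors of $A$ follow the numbers game of Mozes [13], in the version with node weights studied by Eriksson [8]; see also [7]. Eriksson determined the weights for which, if one play terminates, all plays terminate at the same position after the same number of moves. The list of angles above, and its sufficiency for terminating runs, belong to that theory. Sufficiency is also classical for $\lambda=2$ [10]. For $\lambda\le1$ it is a familiar feature of complementarity problems with nonpositive off-diagonal entries [4].

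We go beyond these results in two ways. First, for $1<\lambda<2$ we determine the limit of runs that never terminate. Second, we prove necessity among all distributions with a margin, assuming only that the *direction* of the limit is nonrandom. That $A$ is finite, has no acute angles when $\lambda<2$, and then contains no redundant vector, are conclusions of the theorem.

**2. Notation and assumptions.** Attribute vectors lie in $R^m$, in a set $S_1$ or $S_2$ according to category.

ASSUMPTION. *The sets $S_1,S_2$ are bounded, and $X_1,X_2,\dots$ are independent with a common distribution on $S_1\cup S_2$. There are a vector $B^*$ and a number $\delta>0$ such that, with probability one, $B^*\cdot X_n>\delta$ when $X_n\in S_1$ and $B^*\cdot X_n<-\delta$ when $X_n\in S_2$.*

Put $Z_n=X_n/|X_n|$ in the first case and $Z_n=-X_n/|X_n|$ in the second. Let $A$ be the closed support of the distribution of $Z_n$. With $e=B^*/|B^*|$, there is an $\epsilon>0$ such that $z\cdot e\ge\epsilon$ on $A$. The cone of separating vectors,
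$$K=\{b:\ b\cdot z\ge0\text{ for all }z\in A\},$$
therefore has interior points. Its dual $K^*=\{y:\ y\cdot k\ge0\text{ for all }k\in K\}$ is the convex cone generated by $A$.

Call $z\in A$ a *contact vector* if $z\cdot p=0$ for some nonzero $p\in K$, and let $A_0$ be the set of contact vectors. By compactness, $A_0$ is closed, and every nonzero boundary point of $K$ is orthogonal to a contact vector.

Fix $\lambda\in(0,2]$ and put $q=\lambda-1$. Let $\rho=0$ if $\lambda\le1$, and $\rho=2\sqrt q/(1+q)$ if $\lambda>1$. A *$\lambda$-system* is a set of linearly independent unit vectors such that, for any two distinct members $x,y$,
$$-x\cdot y\ \in\ \{\rho\cos(\pi/n):\ n=2,3,\dots\}\ \cup\ [\rho,1).\tag{1}$$
Vectors that lie in an open half-space and make no acute angles are linearly independent. So for subsets of $A$, independence follows from (1).

A 2-system is the same thing as the set of simple roots of a finite reflection group, with roots normalized to unit length. Every reflection in such a group is the reflection in a root [10, Sections 1.14, 5.4, 6.4]. We shall say that a set of unit vectors satisfies *Condition* (C) in the following cases.

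- If $\lambda<2$: it is a $\lambda$-system.
- If $\lambda=2$: it consists of positive roots of a finite reflection group and contains all the simple roots.

**3. The algorithm.** For a unit vector $z$, define the symmetric matrix $T_z$ and the map $f_z$ by
$$T_zb=b-\lambda(b\cdot z)z,\qquad f_z(b)=\begin{cases}T_zb&\text{if }b\cdot z<0,\\ b&\text{if }b\cdot z\ge0.\end{cases}$$
Note that $T_zz=-qz$ and $\det T_z=-q$. The algorithm is $B_{n+1}=f_{Z_n}(B_n)$. The principal rule of [3] has $\lambda=1$, and every $\lambda\in(0,2]$ belongs to the wider class considered there. We allow any fixed initial vector $B_1$.

Call a sequence in $A$ *fair* if every point of $A$ is the limit of a subsequence. A random sample is fair with probability one. So is a stratified sample that makes infinitely many independent draws from each category. The first lemma repeats the convergence argument of [3] in the form we need.

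LEMMA 1. *For $z\in A$, the map $f_z$ does not increase distances and fixes every point of $K$. For any sequence $z_n$ in $A$, the vectors $b_{n+1}=f_{z_n}(b_n)$ converge to a limit $\tilde b$, and $|\tilde b-b_1|\le2\operatorname{dist}(b_1,K)$. If the sequence is fair, then $\tilde b\in K$.*

PROOF. The map $f_z$ changes only the coordinate $b\cdot z$, through a continuous function with slopes $1$ and $1-\lambda$. This proves the first statement, and shows that $|b_n-k|$ is nonincreasing for every $k\in K$. Since
$$(b_{n+1}-b_n)\cdot e\ge\epsilon|b_{n+1}-b_n|$$
and $b_n$ is bounded, the lengths of the steps are summable. The bound on $|\tilde b-b_1|$ follows by taking for $k$ the point of $K$ nearest to $b_1$. Finally, $f_z(b)$ is continuous in $(z,b)$, so $f_z(\tilde b)=\tilde b$ for every subsequential limit $z$ of the sequence. ∎

Write $\tilde B=\lim B_n$, and let $\mu(b)$ be the expectation of $\tilde B$ when $B_1=b$. By Lemma 1, $\mu$ does not increase distances, and
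$$|\mu(b)-b|\le2\operatorname{dist}(b,K).\tag{2}$$

Call $b$ *determinate* if some closed ray from the origin contains $\tilde B$ with probability one when $B_1=b$. If $b\cdot B^*>0$, then $\tilde B\ne0$, and this says that the limiting partition is nonrandom. For other initial vectors $\tilde B$ may vanish, and the definition permits this.

Call $b'$ *accessible* from $b$ if it lies in the closure of the set of points $f_{z_n}\circ\cdots\circ f_{z_1}(b)$, where $n\ge0$ and $z_1,\dots,z_n\in A$. Accessibility is transitive, by continuity.

LEMMA 2. *Let $b$ be determinate, with ray $R$. Then $\mu(b')\in R$ for every $b'$ accessible from $b$. In particular, all points of $K$ accessible from $b$ lie on $R$.*

PROOF. Condition on the first $n$ observations. Since $R$ is closed and convex, $\mu(f_{z_n}\circ\cdots\circ f_{z_1}(b))\in R$ for almost all $(z_1,\dots,z_n)$. By continuity this holds throughout the support $A^n$, and it passes to limits. The last statement follows because $\mu$ is the identity on $K$. ∎

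**4. Sufficiency of the condition.** Suppose first that $\lambda>1$, and let $\{x_1,\dots,x_d\}$ be a $\lambda$-system. Write $T_i,f_i$ for $T_{x_i},f_{x_i}$, and put $U_i=T_i^{-1}$. Let $n_{ij}=n$ if $-x_i\cdot x_j=\rho\cos(\pi/n)$, and let $n_{ij}=\infty$ if $-x_i\cdot x_j\ge\rho$. Let $W$ be the Coxeter group with generators $s_i$ and relations $s_i^2=1$ and $(s_is_j)^{n_{ij}}=1$, the latter for finite $n_{ij}$. Its length function is $\ell$.

We use two standard facts [2, Theorem 3.3.1 and Proposition 2.4.4]. Any two reduced words for an element of $W$ are connected by the braid relations $s_is_js_i\cdots=s_js_is_j\cdots$, with $n_{ij}$ letters on each side. Also, if $W_{ij}$ is generated by $s_i,s_j$ and $v$ is the shortest element of $vW_{ij}$, then $\ell(vu)=\ell(v)+\ell(u)$ for all $u\in W_{ij}$.

For a real number $a$, define
$$r_{-1}=0,\qquad r_0=1,\qquad r_{h+1}=\lambda ar_h-qr_{h-1}.\tag{3}$$
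If $a=\rho\cos\theta$ with $0<\theta<\pi$, then $r_h=q^{h/2}\sin((h+1)\theta)/\sin\theta$. If $a\ge\rho$, then $r_h>0$ for all $h\ge0$.

Part (a) of the next lemma is a form of the reflection representation of a Hecke algebra [6]. Part (b) follows the usual proof of the positivity of roots [10, Section 5.4].

LEMMA 3. (a) *For a reduced word $w=s_{i_1}\cdots s_{i_n}$, the products $T_w=T_{i_1}\cdots T_{i_n}$ and $U_w=U_{i_1}\cdots U_{i_n}$ depend only on $w$.*

(b) *If $\ell(s_iw)>\ell(w)$ and $k\cdot x_j\ge0$ for all $j$, then $x_i\cdot T_wk\ge0$ and $x_i\cdot U_wk\ge0$.*

PROOF. Replacing $q$ by $1/q$ turns $T_i$ into $U_i$ and leaves $\rho$ unchanged. The argument below uses only $q>0$, so it is enough to treat the $T_i$.

Fix $i\ne j$ and take $a=-x_i\cdot x_j$ in (3). Apply $T_j,T_i,T_j,\dots$ successively to $x_i$. Since $T_jx_i=x_i+\lambda ax_j$ and $T_jx_j=-qx_j$, and symmetrically for $T_i$, the result of $h\ge1$ applications is
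$$r_hx'+r_{h-1}x''.\tag{4}$$
Here $x'$ is the vector belonging to the last factor applied, and $x''$ is the other one of $x_i,x_j$.

Suppose $n=n_{ij}$ is finite, and let $P$ be the product of the first $n-1$ factors. As $r_{n-1}=0$, we have $Px_i=r_{n-2}x''$. The two sides of the braid relation are $PT_i$ and $T_{x''}P$, and both send $x_i$ to $-qr_{n-2}x''$. By symmetry they agree on $x_j$. Both fix the orthogonal complement of $x_i,x_j$. This proves (a).

The transpose of $T_w$ is $T_{w^{-1}}$. So for (b) it suffices to show that $T_wx_i$ is a nonnegative combination of $x_1,\dots,x_d$ whenever $\ell(ws_i)>\ell(w)$. We use induction on $\ell(w)$, the case $w=1$ being clear.

Choose $j$ with $\ell(ws_j)<\ell(w)$. Write $w=vu$, where $v$ is shortest in $wW_{ij}$ and $u\in W_{ij}$. Then $u$ is an alternating word ending in $s_j$, of length $h$ with $1\le h<n_{ij}$. By (4), $T_ux_i$ is a nonnegative combination of $x_i$ and $x_j$. The induction hypothesis applies to $T_vx_i$ and $T_vx_j$, and $T_w=T_vT_u$. ∎

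THEOREM 1. *Suppose that $A$ satisfies Condition* (C). *Then all fair sequences lead from a given initial vector $b$ to the same limit $F(b)$. If $\lambda\le1$, then $F(b)$ is the point of $K$ nearest to $b$. If $1<\lambda\le2$, then*
$$F(b)\cdot k=\sup_{w\in W}\ b\cdot T_wk\qquad\text{for every }k\in K.\tag{5}$$
*Here $W$ is formed from $A$ if $\lambda<2$, and from the simple roots if $\lambda=2$.*

PROOF. Let $\lambda\le1$ and $A=\{x_1,\dots,x_d\}$. The nearest point $p\in K$ is characterized by
$$p=b+\sum c_jx_j,\qquad c_j\ge0,\qquad c_j(p\cdot x_j)=0.$$
If $b\cdot x_i<0$, then $0\le p\cdot x_i\le b\cdot x_i+c_i$, because the angles are not acute. Hence $c_i\ge\lambda|b\cdot x_i|$. The same characterization therefore holds with $f_i(b)$ in place of $b$, after $c_i$ is reduced by $\lambda|b\cdot x_i|$. Thus the nearest point is constant along a run. It is a continuous function of $b$, and the run converges to a point of $K$, so the limit is $p$.

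Now let $\lambda>1$. Fix $k\in K$, and denote the right side of (5) by $\Phi(b)$. This function is finite and continuous, since every $T_w$ has norm at most one. Fix $i$ and divide $W$ into pairs $\{w,s_iw\}$ with $\ell(s_iw)>\ell(w)$. For such a pair put $v=T_wk$. Lemma 3 gives
$$T_{s_iw}k=T_iv=v-\lambda(v\cdot x_i)x_i,\qquad v\cdot x_i\ge0.\tag{6}$$
If $b\in K$, then (6) gives $b\cdot T_{s_iw}k\le b\cdot T_wk$. Induction on length shows that $\Phi(b)=b\cdot k$ on $K$.

Next suppose $b\cdot x_i<0$, and put $b'=f_i(b)=T_ib$, so that $b'\cdot x_i>0$. By (6) and the symmetry of $T_i$,
$$\max(b\cdot v,\ b\cdot T_iv)=b\cdot T_iv=b'\cdot v=\max(b'\cdot v,\ b'\cdot T_iv).$$
Taking the supremum over pairs gives $\Phi\circ f_i=\Phi$. When $\lambda=2$, the $T_w$ form a group containing every $T_z$ with $z\in A$, so $\Phi$ is invariant under the remaining $f_z$ as well.

Consequently the limit $\tilde b$ of any fair run satisfies $\tilde b\cdot k=\Phi(\tilde b)=\Phi(b)$. These equations determine $\tilde b$, because $K$ has interior points. ∎

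Observe that $F$ does not increase distances, is the identity on $K$, and satisfies $F\circ f_z=F$ for $z\in A$.

**5. Necessity of the condition.** In Lemmas 4–6 we assume that $m\ge3$, and that $\Omega$ is an open set of determinate vectors containing $K\setminus\{0\}$.

A boundary point of $K$ is *regular* if $K$ has only one supporting hyperplane there. Let $\Delta$ be the set of inward unit normals at nonzero regular points. Then $\Delta\subset A_0$, and each member of $\Delta$ spans an extreme ray of $K^*$.

A closed convex set with interior points is the intersection of its supporting half-spaces at regular points [14, Theorem 18.8]. The origin can be regular only if $K$ is a half-space, so it contributes no further normal. Hence $K=\{b:\ b\cdot x\ge0\text{ for all }x\in\Delta\}$.

LEMMA 4. *Let $\lambda\le1$. Let $x\in\Delta$ and $y\in A$ be distinct, with $x\cdot y>0$. Suppose that $p\ne0$ is a regular point with normal $x$, and that*
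$$p-\frac{p\cdot y}{x\cdot y}\,x\ \in\ \Omega.\tag{7}$$
*Then $p$ is a multiple of $v=y-(x\cdot y)x$. If $K$ is polyhedral, no point $p$ of the facet $K\cap x^\perp$ satisfies* (7).

PROOF. If $z\in A$ and $b\cdot z<0$, repeated application of $f_z$ shows that the projection of $b$ on $z^\perp$ is accessible from $b$.

For small $s>0$, put $t=(s+p\cdot y)/(x\cdot y)$ and $b=p-tx$. Then $b\in\Omega$, and $p$ is accessible from $b$. Since $b\cdot y=-s$, the point $b+sy$ is also accessible. Moreover,
$$(b+sy)\cdot x=-t+s(x\cdot y)<0,$$
so its projection on $x^\perp$, which is $p+sv$, is accessible too. By Lemma 2, $\mu(p+sv)$ is a multiple of $p$.

As $p$ is regular and $v\cdot x=0$, we have $\operatorname{dist}(p+sv,K)=o(s)$. By (2), $\mu(p+sv)=p+sv+o(s)$. Letting $s\to0$ shows that the nonzero vector $v$ is a multiple of $p$.

If $K$ is polyhedral, the points of the facet that satisfy (7) form a relatively open set. The facet has dimension $m-1\ge2$. If this set were not empty, it would contain two linearly independent regular points, and both would be multiples of $v$. ∎

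LEMMA 5. *The cone $K$ is polyhedral, and its set $\Delta$ of facet normals is a $\lambda$-system. If $\lambda>1$, every contact vector is an isolated point of $A$.*

PROOF. *Step 1: $\Delta$ is finite.* Let $\lambda\le1$, and suppose that $\Delta$ contains distinct vectors $x_n$, $n\ge1$, which are normals at regular points $p_n$ of unit length. We may assume that both sequences converge. As $n,n'\to\infty$, we have $x_n\cdot x_{n'}\to1$ and $p_n\cdot x_{n'}\to0$. Thus (7) holds for $(p,x,y)=(p_n,x_n,x_{n'})$ whenever $n\ne n'$ are large. By Lemma 4, all these $x_{n'}$ lie in the plane spanned by $x_n$ and $p_n$. But among three distinct vectors of $A$ in a plane, one is a positive combination of the other two. This contradicts their extremality.

Let $\lambda>1$. Take $x\in A_0$ and a nonzero $p\in K\cap x^\perp$. Since $T_x^{-1}p=p$, there is a closed ball $D$ in the interior of $K$ with $T_x^{-1}D\subset\Omega$. For $k\in D$, the point $b=T_x^{-1}k$ satisfies $b\cdot x<0$ and $f_x(b)=k$.

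If $y\in A$ is close enough to $x$, then $f_y(b)=T_yT_x^{-1}k\in K$ for all $k\in D$. By Lemma 2, every $k\in D$ is an eigenvector of $T_yT_x^{-1}$, so this matrix is scalar. It fixes $x^\perp\cap y^\perp\ne\{0\}$, so it is the identity, and $y=x$. Thus the points of the compact set $A_0$ are isolated in $A$, and $A_0$ is finite.

*Step 2: adjacent facets satisfy* (1). Let $x,y\in\Delta$ be normals of facets that meet in a face of dimension $m-2$. Choose $p\ne0$ in the relative interior of that face. If $\lambda\le1$ and $x\cdot y>0$, then $p$ satisfies (7), contrary to Lemma 4. This settles the case $\lambda\le1$.

Let $\lambda>1$, put $a=-x\cdot y$, and suppose that (1) fails. Then either $a<0$, or $a=\rho\cos\theta$ with $0<\theta<\pi/2$ and $\pi/\theta$ not an integer. In both cases there is an $n\ge1$ such that the sequence (3) satisfies
$$r_0,\dots,r_{n-1}>0>r_n.$$

Start from a vector $u$ in the plane of $x,y$ that violates both inequalities, and correct them alternately. Let $d_1>0$ be the initial violation of the inequality corrected first, and $d'>0$ that of the other. After the $h$th correction the two inner products are $qd_h$ and $-d_{h+1}$, where
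$$d_h=r_{h-1}d_1+r_{h-2}d'.$$
Indeed, $d_2=\lambda ad_1+d'$, and thereafter $d_{h+1}=\lambda ad_h-qd_{h-1}$. The run continues as long as $d_{h+1}>0$.

Take $u\cdot x=-1$ and $u\cdot y=-\eta$, with $\eta>0$ small. The run that begins with $x$ stops after exactly $n$ corrections. The run that begins with $y$ stops after exactly $n+1$. All the inequalities involved are strict, so this remains true on an open set of vectors $u$ in the plane.

On that set the two runs are linear maps of the plane, with the different determinants $(-q)^n$ and $(-q)^{n+1}$. Hence some $u$ leads to two different end points $u',u''$, both satisfying the two inequalities and both of length at most $|u|$. By homogeneity we may take $u$ as small as we please. Then $p+u\in\Omega$, and the points $p+u'$ and $p+u''$ belong to $K$ and are accessible from $p+u$. They are distinct and have the same nonzero component $p$ orthogonal to the plane, so they do not lie on one ray. This contradicts Lemma 2.

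*Step 3: all pairs of facets are adjacent.* This is a classical property of cones with non-obtuse dihedral angles; compare [5]. Fix $x\in\Delta$. Within $x^\perp$, the facet $K\cap x^\perp$ is defined by the normals of the adjacent facets, and none of these makes an acute angle with $x$. It follows that $k-(k\cdot x)x\in K$ for every $k\in K$.

Given any other $y\in\Delta$, choose $k$ in the relative interior of its facet. Then $k\cdot x>0$, and
$$0\le y\cdot\big(k-(k\cdot x)x\big)=-(k\cdot x)(x\cdot y).$$
Thus $\Delta$ contains no acute angles, and is linearly independent. Any two facets are therefore adjacent, and Step 2 applies to every pair. ∎

From now on we write $\Delta=\{x_1,\dots,x_d\}$, and let $F$ be the map of Theorem 1 for $\Delta$. The point $F(b)$ lies in $K$ and is accessible from $b$, since it is the limit of a run that uses $x_1,\dots,x_d$ cyclically.

LEMMA 6. *Let $\lambda>1$.*

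(a) *If $F(b)$ lies on at most one facet of $K$, there are finitely many products $M$ of the matrices $T_i$ such that, at every point $b'$ near $b$, $F(b')=Mb'$ for one of them.*

(b) *Let $z\in A$, and suppose that $F(T_z^{-1}k)=k$ for all $k$ in some ball in the interior of $K$. If $\lambda<2$, then $z\in\Delta$. If $\lambda=2$, then $z$ is a positive root for the simple system $\Delta$.*

PROOF. (a) Choose $i$ such that $F(b)\cdot x_j>0$ for all $j\ne i$, and a ball about $F(b)$ on which these inequalities hold. Some finite composition $g$ of the $f_j$ maps a neighborhood of $b$ into this ball. The map $f_i$ sends the ball into itself and, since $\lambda>1$, into $K$. Hence $F=f_i\circ g$ near $b$. At any given point, each $f_j$ acts as either the identity or $T_j$.

(b) By (a), for all $k$ in a smaller ball, one of finitely many products $M$ satisfies $MT_z^{-1}k=k$. A ball is not covered by finitely many proper subspaces. So $T_z$ is itself a product of, say, $n$ of the $T_i$.

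If $\lambda<2$, then $0<q<1$, and the equation of determinants $(-q)^n=-q$ forces $n=1$. Thus $z\in\Delta$. If $\lambda=2$, then $T_z$ is a reflection in the group generated by the $T_i$. So $z$ is a root, and it is positive because $z\in K^*$. ∎

THEOREM 2. *Let $m\ge3$ and $0<\lambda\le2$. The following are equivalent.*

(a) *Some open set containing $K\setminus\{0\}$ consists of determinate vectors.*

(b) *The set $A_0$ of contact vectors satisfies Condition* (C), *and each of its points is isolated in $A$.*

PROOF. Assume (a). Let $z\in A_0$, and choose a nonzero $p\in K$ orthogonal to $z$.

Suppose $\lambda\le1$. The vector $z$ is a nonnegative combination of those $x_i$ that are orthogonal to $p$, so $z\cdot x_i>0$ for one of them. The point $p$ lies in the $i$th facet and satisfies (7) with $x=x_i$ and $y=z$. Lemma 4 therefore forces $z=x_i$, and so $A_0=\Delta$. The same point $p$ satisfies (7) for every $y\in A$ close enough to $x_i$, which shows that $x_i$ is isolated.

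Suppose $\lambda>1$. Let $k$ be an interior point of $K$ close to $p$. Then $b=T_z^{-1}k$ is close to $p$, and is determinate. Both $k$ and $F(b)$ are accessible from $b$, so they lie on one ray. A run from $b$ stays within distance $|b-p|$ of $p$. It therefore makes corrections only along those $x_i$ that are orthogonal to $p$, and
$$F(b)\cdot p=b\cdot p=k\cdot p>0.$$
Hence $F(b)=k$. Lemmas 5 and 6(b) now give (b).

Conversely, assume (b). The set $A\setminus A_0$ is compact, so there is an $\eta>0$ such that $z\cdot k\ge\eta|k|$ for all $z\in A\setminus A_0$ and $k\in K$. If $|B_1-k|<\eta|k|$ for some $k\in K$, then the same holds for every $B_n$, and only contact vectors can cause corrections. Each contact vector is an atom and is drawn infinitely often. By Theorem 1, applied to $A_0$, the limit is nonrandom. These initial vectors form an open set containing $K\setminus\{0\}$. ∎

THEOREM 3. *Let $m\ge3$ and $0<\lambda\le2$. The following are equivalent.*

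(a) *Every initial vector is determinate.*

(b) *For every initial vector, $\tilde B$ is constant with probability one.*

(c) *For every initial vector, all fair sequences lead to the same limit.*

(d) *The set $A$ satisfies Condition* (C).

*Statements* (b), (c) *and* (d) *are also equivalent when $m\le2$.*

PROOF. In every dimension, (d) implies (c) by Theorem 1, and clearly (c) implies (b) and (b) implies (a). We show that (a) implies (d) when $m\ge3$. The last assertion then follows by adding zero coordinates to the attribute vectors, which affects neither (b) nor (d).

Take $\Omega=R^m$ and let $z\in A$. If $\lambda\le1$, then $z\cdot x_i>0$ for some $i$, since $z$ is a nonnegative combination of $\Delta$. Condition (7) is now automatic, so $z=x_i$ by Lemma 4.

Let $\lambda>1$. We shall verify the hypothesis of Lemma 6(b). The argument used for Theorem 2 is not available, because $z^\perp$ may meet $K$ only at the origin. We instead join $K$ to $z^\perp$ by a suitable path, and carry the required identity back along it.

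First,
$$F(U_wk)=k\qquad(w\in W,\ k\in K).\tag{8}$$
Indeed, if $\ell(s_iw)>\ell(w)$, then $x_i\cdot U_wk\ge0$ by Lemma 3. Hence $f_i(U_{s_iw}k)=U_wk$, and (8) follows by induction on length.

Next, we claim that $U_vz\notin K^*$ for some $v\in W$. Suppose not, and consider any $y=U_vz$. The matrices $U_i$ do not decrease lengths, so $|y|\ge1$. Write $y=\sum c_ix_i$ with $c_i\ge0$. Then
$$\epsilon\sum c_i\le y\cdot e\le|y|,\qquad |y|^2\le\Big(\sum c_i\Big)\max_i\,(y\cdot x_i),$$
so $y\cdot x_i\ge\epsilon$ for some $i$. The vector $U_{s_iv}z$ is either $U_iy$ or $T_iy$, according as $s_iv$ is longer or shorter than $v$. In both cases its inner product with $e$ is at most $y\cdot e-\epsilon^2$. Repeating this step makes the inner product negative, which is impossible in $K^*$. The claim follows.

Taking transposes, we obtain $w\in W$ and an interior point $k$ of $K$ with $z\cdot U_wk<0$. Let $w=s_{i_1}\cdots s_{i_n}$ be reduced, and put $w_j=s_{i_1}\cdots s_{i_j}$, with $w_0=1$. Choose $p_j\ne0$ in the relative interior of the facet with normal $x_{i_j}$, and note that $U_{w_{j-1}}p_j=U_{w_j}p_j$. Consider the polygonal path with successive vertices
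$$k,\quad U_{w_1}p_1,\quad U_{w_1}k,\quad U_{w_2}p_2,\quad U_{w_2}k,\quad\dots,\quad U_wk.$$
By (8), $F$ maps this path into the segments joining $k$ to the $p_j$. Its values there are nonzero and lie on at most one facet. Let $\Gamma$ be the part of the path from $k$ to its first meeting with $z^\perp$.

Whenever $b\cdot z\ge0$, we have $f_z(T_z^{-1}b)=b$. Thus both $F(b)$ and $F(T_z^{-1}b)$ are accessible from $T_z^{-1}b$, and by Lemma 2 they lie on one ray. Let $\Gamma_0$ be the set of $b\in\Gamma$ at which they are equal. This set is closed, and it contains the end point of $\Gamma$ on $z^\perp$.

Take $b\in\Gamma_0$. For $b'$ near $b$ with $b'\cdot z\ge0$, we can write
$$F(T_z^{-1}b')=c(b')F(b'),$$
where $c$ is continuous and $c(b)=1$. By Lemma 6(a), applied at $b$ and at $T_z^{-1}b$, the number $c(b')$ is an eigenvalue of one of finitely many matrices $M^{-1}M'T_z^{-1}$. So $c$ takes only finitely many values, and it equals $1$ at all such $b'$ sufficiently near $b$.

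It follows that $\Gamma_0$ is also open in $\Gamma$, and hence $\Gamma_0=\Gamma$. Applying the preceding paragraph at $b=k$ gives $F(T_z^{-1}b')=b'$ throughout a ball about $k$. Lemma 6(b) completes the proof. ∎

**6. Conclusions.** Under Condition (C), a stratified plan that keeps sampling both categories cannot alter what is learned. At the other extreme, suppose $m\ge3$ and the distribution of $Z_n$ has no atoms. By Theorem 2, for every $\lambda$ there are initial vectors, at arbitrarily small angles from $K$, that lead to a random hyperplane.

For a fixed population the dependence on $\lambda$ is delicate. Suppose that $A$ has no acute angles, and that $a$ is the smallest positive value of $-x\cdot y$ on $A$. Condition (C) holds for all
$$\lambda\le\frac{2}{1+\sqrt{1-a^2}},$$
an expression familiar from Young's theory of over-relaxation [15]. For larger $\lambda$ it can hold only at the isolated values where $\rho=a/\cos(\pi/n)$. For example, let $\lambda=5/4$, and let $A$ consist of three vectors in $R^3$ with equal mutual inner products. The limit is nonrandom from every initial vector if these products are $-0.40$, but not if they are $-0.39$ or $-0.41$. Every Coxeter group with at most $m$ generators occurs in (5) when $\lambda$ is close enough to $1$, because the Gram matrix prescribed by (1) is then positive definite.

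Our results concern a constant factor $\lambda$, whereas [3] also permits it to vary from step to step. In addition, [3] takes the initial vector from the cone $K^*$. If any two nonzero vectors of $K$ make an acute angle, the interior of $K^*$ contains $K\setminus\{0\}$. For $m\ge3$, condition (b) of Theorem 2 is then necessary even for these initial vectors to be determinate. We have not classified, in general, the populations for which determinacy is required only on $K^*$.
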